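\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Elicitability and subadditivity for jointly log-concave risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ziegel (2016) showed that the only elicitable law-invariant coherent risk measures are expectiles. We ask how much subadditivity this theorem needs, keeping the other axioms and elicitability relative to all compactly supported distributions. If subadditivity is required only for jointly log-concave risks, the solutions are exactly the $L^p$-quantiles with $1<p<4$ whose level $\tau$ satisfies $\tau/(1-\tau)\ge\max\{\kappa_p,1/\kappa_p\}$, where $\kappa_p=2(p+2)(p-1)^p/(4-p)^{p+1}$. These functionals are also subadditive for all jointly $(-1/p)$-concave risks, which may be skewed and heavy tailed. On Borell's scale of $s$-concave distributions, subadditivity forces an expectile if and only if $s\le-1$.
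\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be the loss of a financial position, so that positive values are unfavourable. For $p>1$, the \emph{$L^p$-quantile at level} $\tau\in(0,1)$ is the solution $x=\rho_{p,\tau}(X)$ of
\begin{equation}\label{eq:Lp}
\tau\,\E(X-x)_+^{p-1}=(1-\tau)\,\E(X-x)_-^{p-1};
\end{equation}
see \citet{Chen1996} and \citet{Daouia2019}. The limiting case $p=1$ corresponds to value at risk (VaR), and $p=2$ gives the expectiles of \citet{NeweyPowell1987}. Every $L^p$-quantile is \emph{elicitable}: it minimizes an expected score, so competing forecasts of it can be ranked. It also satisfies all the coherence axioms of \citet{Artzner1999}, except possibly subadditivity.

\citet{Ziegel2016} proved that a law-invariant coherent risk measure is elicitable only if it is an expectile with $\tau\ge1/2$; see also \citet{Weber2006} and \citet{BelliniBignozzi2015}. \citet{Delbaen2016} extended the theorem from coherent to convex risk measures. In these uniqueness results, diversification has to be rewarded for \emph{every} joint distribution of two losses. At the end of her paper, Ziegel takes up the proposal of \citet{Cont2010} to reconsider this axiom. We therefore ask on which joint distributions subadditivity must be imposed for her theorem to hold, and what replaces the expectiles when it is imposed on fewer.

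It is well known that restricting the model can restore subadditivity. VaR at levels $\tau\ge1/2$ is subadditive for elliptical distributions \citep{Embrechts2002}. The same holds for centrally symmetric log-concave distributions and for certain heavier tailed symmetric ones \citep{MeyerReisner1991,Lagoa2005,Bobkov2010}. Symmetry is essential in these results. Without it, VaR fails to be subadditive at every level, already for the uniform distribution on a triangle.

We show that $L^p$-quantiles behave differently. The functional $\rho_{p,\tau}$ is subadditive for all jointly log-concave risks if and only if $p<4$ and $\tau$ is at least an explicit critical level $\tau_p$; see Theorem \ref{thm:main}. For example, $\tau_3=80/81$ and $\tau_{1.1}\approx0.95$. No other elicitable risk measure with the remaining coherence properties is subadditive for these risks (Corollary \ref{cor:logconcave}). We then enlarge the model along Borell's scale of $s$-concave distributions, and find that the uniqueness of expectiles returns exactly at $s=-1$ (Theorem \ref{thm:threshold}). We are not aware of earlier results on the subadditivity of $L^p$-quantiles with $p\neq1,2$ over the class of log-concave distributions.

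Sections \ref{sec:elicit} and \ref{sec:convex} collect what is needed about elicitability and about $s$-concave distributions. The main results and their proofs are in Section \ref{sec:main}, and Section \ref{sec:disc} discusses their scope.

\section{Elicitability}\label{sec:elicit}

We work on an atomless probability space. In this paper, a \emph{risk measure} is a law-invariant map $\rho:L^\infty\to\R$ such that $X\le Y$ implies $\rho(X)\le\rho(Y)$, and $\rho(a+bX)=a+b\rho(X)$ for $a\in\R$, $b\ge0$. It is \emph{coherent} if it is also subadditive. \citet{Ziegel2016} works with profits; her convention is obtained by replacing $X$ with $-X$. For a finite non-zero measure $\mu$ with compact support, $\rho(\mu)$ denotes the value of $\rho$ at the distribution $\mu/\mu(\R)$.

\begin{defn}
A risk measure $\rho$ is \emph{elicitable} if there is a function $S:\R\times\R\to[0,\infty)$, measurable in its second argument, such that
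\[
\E S(\rho(X),X)<\E S(x,X)\quad\text{for all }X\in L^\infty\text{ and }x\ne\rho(X).
\]
\end{defn}

We refer to \citet{Gneiting2011} for background. Expected scores are linear in the distribution, so the level sets of an elicitable risk measure are closed under mixtures \citep{Osband1985}.

Throughout, we use the notation
\[
q=p-1,\qquad n=p+1,\qquad c=\frac{1-\tau}{\tau},\qquad \psi(x)=x_+^q-c\,x_-^q .
\]
Equation \eqref{eq:Lp} reads $\E\psi(X-x)=0$. Its left-hand side is continuous and strictly decreasing in $x$, and $\rho_{p,\tau}(X)$ is defined whenever $\E|X|^q<\infty$. On $L^\infty$ it is an elicitable risk measure, with $S(x,y)=(y-x)_+^p+c(y-x)_-^p$.

The converse is known under regularity conditions; see \citet{Bellini2014} and \citet{BelliniBignozzi2015}. We include a proof that needs none. Like the arguments of \citet{Weber2006} and \citet{Ziegel2016}, it starts from two-point distributions.

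\begin{prop}\label{prop:Lp}
Every elicitable risk measure equals $\rho_{p,\tau}$ for some $p>1$ and $\tau\in(0,1)$.
\end{prop}

\begin{proof}
Put $a(\theta)=\rho(\delta_0+\theta\delta_1)$ for $\theta\in[0,\infty)$, and $a(\infty)=1$. The function $a$ is non-decreasing. Its level sets are closed in $[0,\infty]$, since a forecast that minimizes the expected score along a convergent sequence of weights also does so in the limit. By connectedness, $I=\{0<a<1\}$ is a non-empty open interval on which $a$ is not constant. For $\theta\in I$ let $r=r(\theta)=a(\theta)/(1-a(\theta))$. If $-u<v$, then
\begin{equation}\label{eq:twopoint}
\rho(\delta_{-u}+\theta\delta_v)=x\quad\Longleftrightarrow\quad x+u=r\,(v-x).
\end{equation}

We first show that $\theta$ is a multiple of a power of $r$. Take $\theta_i,\theta_i'\in I$, $i=1,\dots,m$, with corresponding values $r_i,r_i'$. We claim that
\begin{equation}\label{eq:products}
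\prod r_i'>\prod r_i\quad\Longrightarrow\quad\prod\theta_i'>\prod\theta_i .
\end{equation}
The maps $A_i(u)=r_i'(u/r_i-1)-1$ send $(-\infty,0]$ into $(-\infty,0)$, and their composition has slope greater than one. Hence there is a cycle of positive numbers with $u_{i+1}=A_i(u_i)$ and $u_{m+1}=u_1$. After a cyclic relabelling, $u_1$ is the largest. Set $v_i=u_i/r_i$, $\omega_1=1$, $\omega_{i+1}=\omega_i\theta_i/\theta_i'$, and
\[
\mu=\sum_{i=1}^m\omega_i(\delta_{-u_i}+\theta_i\delta_{v_i}),\qquad
\mu'=\sum_{i=1}^m\omega_{i+1}(\delta_{-u_{i+1}}+\theta_i'\delta_{v_i}).
\]
By \eqref{eq:twopoint} and closure under mixtures, $\rho(\mu)=0$ and $\rho(\mu')=1$. But $\mu'=\mu+(\omega_{m+1}-1)\delta_{-u_1}$, and adding mass at the lowest atom cannot increase $\rho$. Thus $\omega_{m+1}<1$, which proves \eqref{eq:products}.

Fix $\theta_0<\theta_1$ in $I$ with $r_0<r_1$. By \eqref{eq:products}, for $\theta\in I$ and all integers $j,l$,
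\[
j\log\frac r{r_0}+l\log\frac{r_1}{r_0}>0\quad\Longrightarrow\quad
j\log\frac\theta{\theta_0}+l\log\frac{\theta_1}{\theta_0}>0 .
\]
So $\log(r/r_0)/\log(r_1/r_0)=\log(\theta/\theta_0)/\log(\theta_1/\theta_0)$. That is, $\theta=cr^q$ on $I$ for some $c,q>0$. These constants determine $p$, $\tau$ and $\psi$.

Next we show that $I=(0,\infty)$. The function $d(y)=S(1,y)-S(0,y)$ has positive integral against any finitely supported $\mu$ with $\rho(\mu)=0$, and negative integral if $\rho(\mu)=1$. Define new sequences by $u_0=0$, $v_j=1+(1+u_j)/r_0$ and $u_{j+1}=r_1v_j$. Then
\[
d(-u_j)+\theta_0d(v_j)<0<d(-u_{j+1})+\theta_1d(v_j).
\]
As $d(0)>0$ and $\theta_1>\theta_0$, we get $d(-u_j)\to\infty$ and $d(v_j)\to-\infty$. If $a(\theta)=0$ for some $\theta\in(0,\infty)$, then $d(0)+\theta d(v_j)>0$ for all $j$. If $a(\theta)=1$, then $d(-u_j)+\theta d(1)<0$ for all $j$. Both are impossible.

Now \eqref{eq:twopoint} is available for every $r>0$. With $x=0$ and $x=1$ it gives
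\begin{align*}
\frac{d(-u)}{cu^q}&>\frac{-d(v)}{v^q}&&(u>0,\ v>0),\\
\frac{d(-u)}{c(1+u)^q}&<\frac{-d(v)}{(v-1)^q}&&(u>-1,\ v>1).
\end{align*}
In each line the two sides can be separated by a constant. Together with $d(0)>0>d(1)$, this yields $-k\psi(y)\le d(y)\le-k'\psi(y-1)$ for all $y$ and some $k,k'\in\R$. Letting $y\to\pm\infty$ shows that $k=k'$, and $y=0$ shows that $k>0$. In particular, $d$ is locally bounded.

Finally, let $X\in L^\infty$ with $\rho(X)=0$. For $b>0$ we have $\E d(bX)>0>\E d(1+bX)$, hence $\E\psi(X-1/b)<0<\E\psi(X+1/b)$. As $b\to\infty$ we obtain $\rho_{p,\tau}(X)=0$.
\end{proof}

\section{Log-concave and $s$-concave risks}\label{sec:convex}

A distribution $P$ on $\R^d$ is \emph{$s$-concave} if
\[
P((1-\lambda)A+\lambda B)\ge\big((1-\lambda)P(A)^s+\lambda P(B)^s\big)^{1/s}
\]
for all $\lambda\in(0,1)$ and all compact sets $A,B$ of positive probability. For $s=0$ the right-hand side is the geometric mean, and $P$ is called \emph{log-concave}. We use the same terms for random vectors. The class grows as $s$ decreases. It is closed under affine maps and under conditioning on convex sets. By the Brunn--Minkowski inequality, the uniform distribution on a triangle is $1/2$-concave.

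We need two results of \citet{Borell1974,Borell1975}. Let $\alpha>0$. A $(-1/\alpha)$-concave vector has finite moments of all orders in $(0,\alpha)$. A distribution on $\R^2$ that is not concentrated on a line is $(-1/\alpha)$-concave if and only if it has a density $V^{-(\alpha+2)}$ with $V:\R^2\to(0,\infty]$ convex. An example is the bivariate Pareto density
\begin{equation}\label{eq:pareto}
\alpha(\alpha+1)(1+x_1+x_2)^{-\alpha-2},\qquad x_1,x_2>0.
\end{equation}

\begin{defn}
A functional $\rho$ is \emph{subadditive for $s$-concave risks} if $\rho(X+Y)\le\rho(X)+\rho(Y)$ whenever $X$ and $Y$ are in its domain and the pair $(X,Y)$ is $s$-concave.
\end{defn}

It follows that the risk of a linear portfolio of jointly $s$-concave losses is a convex function of the weights, for any number of assets.

For $\rho_{p,\tau}$ it makes no difference whether the domain is $L^\infty$ or $L^q$. Indeed, if $\E|X|^q<\infty$ and the events $A_j$ increase to an event of probability one, dominated convergence in \eqref{eq:Lp} gives, for the conditional distributions,
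\begin{equation}\label{eq:trunc}
\rho_{p,\tau}(X\mid A_j)\to\rho_{p,\tau}(X).
\end{equation}
We will take $A_j=\{(X,Y)\in K_j\}$ with compact convex sets $K_j$.

By a \emph{gauge} we mean a convex, positively homogeneous function $N:\R^2\to[0,\infty)$ that vanishes only at the origin. It is the gauge of the convex body $\{N\le1\}$. The next result is due to \citet{Ball1988} for log-concave densities and to \citet{Bobkov2010} in general. A short proof is given by \citet[Theorem 3.1]{Cordero2015}.

\begin{thm}[Ball, Bobkov]\label{thm:ball}
Let $n>2$, and let $f=V^{-(n+1)}$ with $V:\R^2\to(0,\infty]$ convex. Suppose that $f$ is bounded, and that its support is compact and contains the origin in its interior. Then
\[
N(z)=\Big(\int_0^\infty r^{n-1}f(rz)\,dr\Big)^{-1/n}
\]
is a gauge.
\end{thm}

With $n=p+1$, the concavity required of $f$ is exactly that of a $(-1/p)$-concave distribution.

\section{Restricted subadditivity and elicitability}\label{sec:main}

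\subsection{Subadditivity of $L^p$-quantiles}

For $1<p<4$ define
\begin{equation}\label{eq:kappa}
\kappa_p=\frac{2(p+2)(p-1)^p}{(4-p)^{p+1}},\qquad
\tau_p=\frac{\max\{1,\kappa_p\}}{1+\kappa_p}.
\end{equation}
Thus $\tau\ge\tau_p$ is equivalent to $c\le\min\{\kappa_p,1/\kappa_p\}$.

\begin{thm}\label{thm:main}
For $p>1$ and $\tau\in(0,1)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho_{p,\tau}(X+Y)\le\rho_{p,\tau}(X)+\rho_{p,\tau}(Y)$ whenever $(X,Y)$ is uniformly distributed on a triangle.
\item[(ii)] $\rho_{p,\tau}$ is subadditive for log-concave risks.
\item[(iii)] $\rho_{p,\tau}$ is subadditive for $(-1/p)$-concave risks.
\item[(iv)] $p<4$ and $\tau\ge\tau_p$.
\end{enumerate}
\end{thm}

The critical level tends to one at both ends of the interval $(1,4)$. Some values follow, with decimals rounded.
\[
\begin{array}{c|cccccc}
p&1.1&1.5&2&2.5&3&3.5\\\hline
\tau_p&0.9500&0.7997&1/2&6/7&80/81&0.9998
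\end{array}
\]

We outline the proof, which is given in Section \ref{sec:proof}. Subadditivity reduces to a second order condition on integrals of homogeneous functions. Theorem \ref{thm:ball} allows us to replace the distribution in these integrals by the uniform measure on a convex body. We then construct a triangle that shares four moments with the body and has a smaller or equal second order term. For triangles, the question becomes whether certain explicit curves have inflection points. A differential inequality shows that this is decided at their point of symmetry, and the computation at that point gives $\kappa_p$.

\begin{rem}
The comparison with a triangle is in the spirit of the comparison with a cone in \citet{Grunbaum1960}. It uses the sign change criterion of \citet{KarlinNovikoff1963}. The extremal triangle points towards the losses if $p>2$ and away from them if $p<2$, which accounts for the maximum in \eqref{eq:kappa}.
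\end{rem}

\subsection{Log-concave risks}

Theorem \ref{thm:main} gives the counterpart of Ziegel's theorem for a range of models that includes the log-concave case $s=0$.

\begin{cor}\label{cor:logconcave}
Let $-1/4\le s\le1/2$. A risk measure is elicitable and subadditive for $s$-concave risks if and only if it equals $\rho_{p,\tau}$ with $1<p<4$ and $\tau_p\le\tau<1$.
\end{cor}

\begin{proof}
By Proposition \ref{prop:Lp} only $L^p$-quantiles need to be considered. Uniform distributions on triangles are $s$-concave, so the conditions are necessary. They are sufficient because $-1/p<-1/4\le s$.
\end{proof}

\subsection{Expectiles}

The next result says how far subadditivity can be weakened on Borell's scale without changing Ziegel's conclusion.

\begin{thm}\label{thm:threshold}
If $s\le-1$, the elicitable risk measures that are subadditive for $s$-concave risks are exactly the expectiles $\rho_{2,\tau}$ with $\tau\ge1/2$. For every $s>-1$ there are infinitely many others.
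\end{thm}

\begin{proof}
If $s>-1$, choose $p\in(1,2)$ with $-1/p\le s$, and any $\tau\ge\tau_p$. Theorem \ref{thm:main} applies to $\rho_{p,\tau}$, and its values at two-point distributions show that it is not an expectile.

Let $s\le-1$. Expectiles with $\tau\ge1/2$ are coherent, and those with $\tau<1/2$ are excluded by Theorem \ref{thm:main}. By Proposition \ref{prop:Lp} and \eqref{eq:trunc}, it remains to find, for each $p\ne2$ and each $\tau$, a $(-1)$-concave pair in $L^q$ for which $\rho=\rho_{p,\tau}$ is not subadditive. Let $(X_1,X_2)$ have the density \eqref{eq:pareto}. Then $L=X_1+X_2$ has density $\alpha(\alpha+1)x(1+x)^{-\alpha-2}$. The ratio $U=(X_1-X_2)/L$ is uniform on $[-1,1]$ and independent of $L$.

Suppose that $q<1$, and take $\alpha=1$. For all $x>0$,
\[
\prob(L>x)=\frac{1+2x}{(1+x)^2}>\frac2{2+x}=\prob(2X_1>x).
\]
Since $\psi$ is strictly increasing, $\rho(X_1+X_2)>\rho(2X_1)=\rho(X_1)+\rho(X_2)$.

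Suppose that $q>1$, and take $\alpha>q$. Let $t=-\rho(-L)$ and $\Phi(\theta)=\E\psi(t-\theta L)$, so that $\Phi(1)=0$. The function $\psi'$ is locally absolutely continuous, and $\E[L^2\psi''(t-\theta L)]$ is continuous in $\theta>0$, as the substitution $x=\theta L$ shows. Hence $\Phi$ is twice continuously differentiable, and
\[
\frac{\Phi''(1)}{q(q-1)}=\E\big[L^2(t-L)^{q-2};L<t\big]-c\,\E\big[L^2(L-t)^{q-2};L>t\big].
\]
The first term is at most $\alpha(\alpha+1)t^{q-1}/(q-1)$, because $x^3(1+x)^{-\alpha-2}\le1$. The subtracted term is at least
\[
c\,\E(L-t)_+^q=\E(t-L)_+^q\ge(t-1)_+^q\,\prob(L\le1).
\]
Let $\alpha\downarrow q$. Then $\E(L-x)_+^q\to\infty$ for every fixed $x$, so $t\to\infty$, while $\prob(L\le1)$ has a positive limit. We can therefore fix $\alpha>q$ with $\Phi''(1)<0$. For $Y_\pm=t-L(1\pm\varepsilon U)$ and small $\varepsilon>0$,
\[
\E\psi(Y_\pm)=\E\Phi(1\pm\varepsilon U)=\Phi''(1)\varepsilon^2/6+o(\varepsilon^2)<0 .
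\]
Thus $\rho(Y_+)+\rho(Y_-)<0=\rho(Y_++Y_-)$. The pair $(Y_+,Y_-)$ is an affine image of $(X_1,X_2)$ and $\alpha>1$, so it is $(-1)$-concave.
\end{proof}

\begin{rem}
The case $q<1$ uses the familiar fact that pooling Pareto losses with infinite mean can increase the loss in stochastic order; see \citet{ChenEmbrechtsWang2025}. For $q>1$ the violation comes from a heavy tail on the side of the gains.
\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) are clear. We write $\rho=\rho_{p,\tau}$ and recall that $n=q+2>2$.

\subsubsection*{Triangles, and the implication (i) $\Rightarrow$ (iv)}

For $u,v\ge0$ define
\begin{align*}
G(u,v)&=\frac{u^n(1+v)-v^n(1+u)}{u-v}\\
&=n\int_0^1(tu+(1-t)v)^{n-1}dt+(n-1)uv\int_0^1(tu+(1-t)v)^{n-2}dt,
\end{align*}
where the second expression is used if $u=v$. The function $G$ is symmetric, and smooth in the open quadrant. Replacing $u^n,v^n$ by $|u|^n,|v|^n$ extends it as a $C^2$ function across the positive half-axes. Both partial derivatives are positive on $[0,\infty)^2\setminus\{0\}$. We have $G(t,t)=nt^{n-1}+(n-1)t^n$, and the binomial series gives
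\begin{equation}\label{eq:diag}
G(t+\varepsilon,t-\varepsilon)=G(t,t)+\frac{n(n-1)}6t^{n-3}\big(n-2-(5-n)t\big)\varepsilon^2+O(\varepsilon^4).
\end{equation}
For $n<5$ the coefficient of $\varepsilon^2$ changes sign at
\[
t_*=\frac{n-2}{5-n}=\frac{p-1}{4-p},\qquad\text{and}\qquad G(t_*,t_*)=\kappa_p .
\]

Let $X$ be an affine function of a uniform point in a triangle, with values $1,-u,-v$ at the vertices. By the Hermite--Genocchi formula, $\E\Psi''(X)$ is twice the second divided difference of $\Psi$ at these three values. Taking $\Psi(x)=x_\pm^n$ gives
\begin{equation}\label{eq:triangle}
\E\psi(X)=\omega\,(1-cG(u,v)),\qquad \E\psi(-X)=\omega\,(G(u,v)-c),
\end{equation}
where $\omega=2/(n(n-1)(1+u)(1+v))$. Near a point $(u,0)$ with $u>0$, the divided difference shows that \eqref{eq:triangle} also holds for $v<0$, up to an error $O(|v|^n)$.

Assume (i). Let $X_\pm$ have the vertex values $1,-(t\pm\varepsilon),-(t\mp\varepsilon)$, where $0<\varepsilon<t$. The pair $(X_+,X_-)$ is uniform on a triangle, and its two components have the same distribution.

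First choose $t$ with $G(t,t)=1/c$. Then $\rho(X_++X_-)=0$, so $\rho(X_+)\ge0$. By \eqref{eq:triangle}, this means $G(t+\varepsilon,t-\varepsilon)\le G(t,t)$. By \eqref{eq:diag}, $n<5$ and $t\ge t_*$. Hence $p<4$ and $1/c\ge\kappa_p$.

Next choose $t$ with $G(t,t)=c$, and apply (i) to $(-X_+,-X_-)$. This time we get $G(t+\varepsilon,t-\varepsilon)\ge G(t,t)$. Hence $t\le t_*$ and $c\le\kappa_p$. This proves (iv).

\begin{rem}
For VaR the same computation applies with $n=2$ and $G(u,v)=u+v+uv$. The last inequality for $G$ then fails for every $t$. So VaR violates (i) at every level.
\end{rem}

\subsubsection*{The level curves of $G$}

Let $H=G_{uu}G_v^2-2G_{uv}G_uG_v+G_{vv}G_u^2$ be the Hessian of $G$ evaluated on the tangent vector $(G_v,-G_u)$. The next lemma extends the sign in \eqref{eq:diag} from the diagonal to the whole level curve.

\begin{lem}\label{lem:curv}
Let $2<n<5$, $n\ne3$, and $\eta=\operatorname{sign}(n-3)$. At every point of $[0,\infty)^2\setminus\{0\}$ with $\eta(G-\kappa_p)\ge0$, we have $\eta H\le0$.
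\end{lem}

\begin{proof}
By symmetry and continuity it suffices to consider an arc
\[
\{u>v>0,\ G(u,v)=\ell\},\qquad\ell=G(t_0,t_0),\qquad\eta(t_0-t_*)>0 .
\]
For $u>v$, the equation $G(u,v)=\ell$ says that $t\mapsto(t^n+\ell)/(1+t)$ takes the same value $\lambda$ at $u$ and $v$. In that case $\lambda=(u^n-v^n)/(u-v)$. This function of $t$ decreases from $\ell$ to $nt_0^{n-1}$ on $[0,t_0]$ and then increases to infinity, and $t_0$ is its only critical point. The arc is therefore smoothly parametrized by $\lambda\in(nt_0^{n-1},\ell)$, with $u$ increasing and $v$ decreasing. It starts at the diagonal.

Let a dot denote the derivative $(n-1)\lambda\,d/d\lambda$, and put
\[
w=\frac{n(\ell-\lambda)}{(n-1)\lambda}>0,\qquad M=(n-1)w+n,\qquad W=w(1+w).
\]
Differentiating $w$ and the equation $t^n+\ell=\lambda(1+t)$ gives
\begin{equation}\label{eq:ode}
\dot w=-M,\qquad \dot t=\frac{t(1+t)}{t-w}\quad\text{for }t\in\{u,v\}.
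\end{equation}
In particular $v<w<u$, and $w$ decreases from its initial value $t_0$. Define
\begin{gather*}
z_t=\frac1{t-w},\qquad \Sigma=z_u+z_v,\qquad R=(u-w)(w-v),\\
Q=M+W\Sigma,\qquad D=1+2w+W\Sigma,\qquad y=R/W.
\end{gather*}
By \eqref{eq:ode}, $\ddot t/\dot t=1-Mz_t-Wz_t^2$. So the derivative of $\log|\dot v/\dot u|$ is $(z_u-z_v)Q$, where $z_u-z_v>0$. Since $dv/du=-|\dot v/\dot u|$ and $d^2v/du^2=-H/G_v^3$, the quantities $H$ and $Q$ have the same sign. We will show that $\eta Q<0$.

Substituting $\ell-\lambda=\lambda u-u^n$ into the definition of $w$ gives
\begin{equation}\label{eq:mean}
\frac1w=\int_{1/u}^{1/v}\xi^{n-1}d\xi\Big/\int_{1/u}^{1/v}\xi^{n-2}d\xi .
\end{equation}
This has two consequences. First, the weight $\xi^{n-2}$ is increasing, so $1/w\ge(1/u+1/v)/2$. Thus $w\Sigma+2=(w(u+v)-2uv)/R\le0$, and
\begin{equation}\label{eq:D}
D\le-1 .
\end{equation}
Second, for $u=m(1+\varepsilon)$ and $v=m(1-\varepsilon)$, \eqref{eq:mean} yields $w=m(1-(n+1)\varepsilon^2/3+O(\varepsilon^4))$. At the start of the arc we therefore have $w\Sigma=-w(u+v-2w)/R\to-2(n+1)/3$, and
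\begin{equation}\label{eq:start}
y\to0,\qquad Q\to Q_0=\frac{n-2-(5-n)t_0}3,\qquad\eta Q_0<0 .
\end{equation}

We now compute how $y$ and $Q$ evolve. With $A=1+2w+M$, \eqref{eq:ode} gives $\dot z_t=-z_t-Az_t^2-Wz_t^3$. As $z_uz_v=-1/R$,
\begin{align*}
\dot\Sigma&=-\Sigma-A(\Sigma^2+2/R)-W(\Sigma^3+3\Sigma/R),\\
\dot R/R&=2+A\Sigma+W(\Sigma^2+2/R).
\end{align*}
We also have $\dot M=-(n-1)M$, $\dot W=-(1+2w)M$, and
\[
W(A\Sigma+W\Sigma^2)=QD-(1+2w)M,\qquad 3M-2A=n-2-(5-n)w .
\]
Combining these identities gives
\begin{align}
\dot y&=2(1+y)+yQD/W,\label{eq:ydot}\\
\dot Q&=(n-2)M\,\frac{y_*-y}{y}-Q\,(1+\Sigma D+3/y),\label{eq:Qdot}
\end{align}
where
\[
y_*=\frac{n-2-(5-n)w}{(n-2)M}.
\]
Let $B=1+(n-3)(1+w)$. Then $B>0$: this is clear for $n>3$, and for $n<3$ it follows from $w<t_*<(n-2)/(3-n)$. A direct calculation shows that
\[
1+y_*=\frac{(n+1)B}{(n-2)M},\qquad \frac{\dot y_*}{1+y_*}=n-1-\frac{(n-3)M}B=\frac2B .
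\]
By \eqref{eq:ydot}, the function $\Theta=\log((1+y)/(1+y_*))$ satisfies
\begin{equation}\label{eq:Theta}
\dot\Theta=\frac{2(n-3)(1+w)}B+\frac{yQD}{W(1+y)}.
\end{equation}

Near the start of the arc, $\eta Q<0$ and $\eta\Theta>0$, by \eqref{eq:start} and because the limit of $y_*$ has the sign of $Q_0$. Suppose that $Q$ has a zero, and consider the first one. Up to that point $\eta\Theta$ is increasing, by \eqref{eq:D} and \eqref{eq:Theta}. So $\eta(y-y_*)>0$ at the zero, and \eqref{eq:Qdot} gives $\eta\dot Q<0$ there. This is impossible, because $\eta Q$ reaches zero from below.
\end{proof}

\subsubsection*{A comparison triangle}

We will use the following sign change criterion twice. Let $\Delta:\R\to\R$ be continuous, with $(1+\xi^2)\Delta$ integrable and $\int\Delta=\int\xi\Delta=0$. If $\{\Delta<0\}$ is an interval, then it is bounded, and $\int\xi^2\Delta\ge0$. Indeed, it cannot be $\R$, and a half-line with endpoint $\xi_1$ would give $\int(\xi-\xi_1)\Delta\ne0$. If it is empty, then $\Delta=0$. If it equals $(\xi_1,\xi_2)$, then $\int\xi^2\Delta=\int(\xi-\xi_1)(\xi-\xi_2)\Delta\ge0$.

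\begin{lem}\label{lem:compare}
Let $n>2$, and let $N$ be a gauge on the $(x,z)$-plane. There is a triangle $T$ with the origin in its interior and exactly one vertex in $\{x>0\}$, whose gauge $N_T$ has the following property. The functions
\[
\Delta_\pm(\xi)=N(\pm1,\xi)^{-n}-N_T(\pm1,\xi)^{-n}
\]
are $O(|\xi|^{-n-1})$ at infinity, and
\[
\int\Delta_\pm=\int\xi\Delta_\pm=0,\qquad\int\xi^2\Delta_+\ge0\ge\int\xi^2\Delta_- .
\]
\end{lem}

\begin{proof}
Let $a=N(0,1)$, $b=N(0,-1)$ and $e(\xi)=N(0,\xi)=\max\{a\xi,-b\xi\}$. The functions $N_\pm=N(\pm1,\cdot)$ are positive and convex, their slopes lie in $[-b,a]$, and $N_\pm-e$ is bounded. The functions with which we compare them will also differ from $e$ by a bounded amount. This gives the decay of $\Delta_\pm$.

To construct the first two sides, let $L(x,z)=kx+e(z-\xi_0x)$ and $L_\pm=L(\pm1,\cdot)$. Choose $k>0$ so that $L_+^{-n}$ and $N_+^{-n}$ have the same integral. Then choose $\xi_0$ so that they have the same first moment. The difference $N_+-L_+$ is non-decreasing to the left of $\xi_0$ and non-increasing to the right of it. Hence $\{N_+>L_+\}$ is an interval. By the criterion it is bounded, and $\int\xi^2(N_+^{-n}-L_+^{-n})\ge0$.

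We claim that $N_-\ge L_-$. For large $|\xi|$, convexity of $N$ gives
\[
N_-(\xi)\ge2e(\xi)-N_+(\xi)\ge2e(\xi)-L_+(\xi)=L_-(\xi).
\]
The function $N_-(\xi)-a\xi$ is non-increasing, and $N_-(\xi)+b\xi$ is non-decreasing. So $N_-$ dominates both affine pieces of $L_-$ on all of $\R$, as claimed.

To construct the third side, consider for $\gamma\in[-b,a]$ the function
\[
L_{\gamma,h}(\xi)=\max\{L_-(\xi),\gamma\xi+h\}.
\]
Since $L_-(-\xi_0)=-k<0$, it is everywhere positive exactly when $h$ exceeds a finite threshold depending on $\gamma$. Above the threshold, $\int L_{\gamma,h}^{-n}$ is continuous in $(\gamma,h)$ and decreases strictly in $h$ from $\infty$ to $0$. Hence there is a continuous choice $h=h(\gamma)$ for which $\Delta_\gamma=N_-^{-n}-L_{\gamma,h}^{-n}$ has integral zero. Because $N_-\ge L_-$,
\[
\{\Delta_\gamma>0\}=\{\xi: N_-(\xi)<\gamma\xi+h\},
\]
and this set is an interval. For $\gamma=a$ it is empty or a right half-line, so $\int\xi\Delta_a\ge0$. Similarly $\int\xi\Delta_{-b}\le0$. By continuity we can fix $\gamma$ with $\int\xi\Delta_\gamma=0$. The criterion, applied to $-\Delta_\gamma$, gives $\int\xi^2\Delta_\gamma\le0$.

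Put $N_T(x,z)=\max\{L(x,z),\gamma z-hx\}$. Then $N_T(-1,\cdot)=L_{\gamma,h}$ and $N_T(0,\cdot)=e$. Positivity of $L_{\gamma,h}$ at $-\xi_0$ means that $h>\gamma\xi_0$. Therefore $\gamma\xi-h<\gamma(\xi-\xi_0)<L_+(\xi)$, and $N_T(1,\cdot)=L_+$. So $N_T$ is a maximum of three linear functions and is positive away from the origin. It is thus the gauge of a triangle $T$, whose only vertex in $\{x>0\}$ is $(1,\xi_0)/k$.
\end{proof}

\subsubsection*{The implication (iv) $\Rightarrow$ (iii)}

Assume (iv), so that in particular $\tau\ge1/2$. If $p=2$, then $\psi$ is subadditive, and hence so is $\rho$. Let $p\ne2$, let $\eta=\operatorname{sign}(q-1)=\operatorname{sign}(n-3)$, and let $(X_0,X_1)$ be $(-1/p)$-concave. Its moments of order $q<p$ are finite.

If the pair is concentrated on a line, both components are affine functions of one variable $Y$. Subadditivity then follows from
\[
\rho(Y)+\rho(-Y)=\rho_{p,\tau}(Y)-\rho_{p,1-\tau}(Y)\ge0 .
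\]
Otherwise we condition on compact convex sets that exhaust the interior of the support. By \eqref{eq:trunc}, we may thus assume that the pair has a bounded density with compact support.

It suffices to show that the continuous function $\varphi(t)=\rho((1-t)X_0+tX_1)$ is convex. We will find for every $t$ a number $m$ with
\begin{equation}\label{eq:support}
\varphi(t+\varepsilon)\ge\varphi(t)+m\varepsilon-o(\varepsilon^2),\qquad\varepsilon\to0 .
\end{equation}
Then, for $\delta>0$, no function of the form $\varphi(t)+\delta t^2$ minus an affine function has a local maximum. So $\varphi(t)+\delta t^2$ is convex, and we can let $\delta\to0$.

Fix $t$, and put
\[
X=(1-t)X_0+tX_1-\varphi(t),\qquad Z=X_1-X_0-m-\beta X,
\]
where $m$ and $\beta$ are chosen so that
\begin{equation}\label{eq:center}
\E\big[Z|X|^{q-1};X>0\big]=\E\big[Z|X|^{q-1};X<0\big]=0 .
\end{equation}
These expectations are finite, because $q>0$ and the density is bounded. The system can be solved: as $\rho(X)=0$, the variable $X$ takes both signs, so the two coefficients of $m$ have the same sign and those of $\beta$ have opposite signs. For small $\varepsilon$,
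\[
\varphi(t+\varepsilon)=\varphi(t)+m\varepsilon+(1+\beta\varepsilon)\,\rho\Big(X+\frac{\varepsilon}{1+\beta\varepsilon}Z\Big).
\]
Let $F(\varepsilon)=\E\psi(X+\varepsilon Z)$. Since $\psi$ is increasing and $\psi'$ is bounded away from zero on compact subsets of $(0,\infty)$, there is $k>0$ such that $\E\psi(X+\varepsilon Z+\delta)\ge F(\varepsilon)+k\delta$ for all small $|\varepsilon|$ and $\delta>0$. Hence \eqref{eq:support} follows once we show that
\begin{equation}\label{eq:goal}
\liminf_{\varepsilon\to0}F(\varepsilon)/\varepsilon^2\ge0 .
\end{equation}

Let $f$ be the density of $(X,Z)$, which is an invertible affine image of $(X_0,X_1)$. Consider the barycentres of $|x|^{q-1}f(x,z)$ over the half-planes $\{x>0\}$ and $\{x<0\}$. They are interior points of the support of $f$, and by \eqref{eq:center} they lie on the $x$-axis. So the origin is an interior point as well, and Theorem \ref{thm:ball} provides a gauge $N$. The substitution $(x,z)=r(\pm1,\xi)$ gives
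\begin{equation}\label{eq:polar}
F(\varepsilon)=\int\psi(1+\varepsilon\xi)N(1,\xi)^{-n}d\xi+\int\psi(-1+\varepsilon\xi)N(-1,\xi)^{-n}d\xi ,
\end{equation}
and turns \eqref{eq:center} into $\int\xi N(\pm1,\xi)^{-n}d\xi=0$. For some constant $K$ and all $x\in\R$,
\begin{align}
|\psi(\pm1+x)-\psi(\pm1)|&\le K\big(|x|+|x|^{\max\{1,q\}}\big),\label{eq:dom1}\\
|\psi(\pm1+x)-\psi(\pm1)-\psi'(\pm1)x|&\le K\big(x^2+|x|^{\max\{2,q\}}\big).\label{eq:dom2}
\end{align}
We have $F(0)=0$. Since $N(\pm1,\xi)^{-n}=O(|\xi|^{-q-2})$, dominated convergence and \eqref{eq:dom1} give $F'(0)=0$.

If $q>1$, let $T$ be the triangle of Lemma \ref{lem:compare}. If $q<1$, apply the lemma to $N(-x,z)$ and reflect the resulting triangle in the $z$-axis. In both cases $T$ has exactly one vertex in $\{\eta x>0\}$, and
\[
\eta\int\xi^2\Delta_+\ge0\ge\eta\int\xi^2\Delta_- .
\]
The function $F_T(\varepsilon)=n\int_T\psi(x+\varepsilon z)\,dx\,dz$ is given by \eqref{eq:polar} with $N_T$ in place of $N$. The functions $\Delta_\pm$ are $O(|\xi|^{-q-3})$, and their moments of order zero and one vanish. By \eqref{eq:dom2} and dominated convergence,
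\begin{equation}\label{eq:difference}
\lim_{\varepsilon\to0}\frac{F(\varepsilon)-F_T(\varepsilon)}{\varepsilon^2}
=\frac{q(q-1)}2\Big(\int\xi^2\Delta_+-c\int\xi^2\Delta_-\Big)\ge0 .
\end{equation}
In particular $F_T(0)=F_T'(0)=0$, and it remains to prove \eqref{eq:goal} for $F_T$.

Let $(x_i,z_i)$, $i=1,2,3$, be the vertices of $T$, with $\eta x_1>0$, and put
\[
\zeta(\varepsilon)=-\frac{(x_2+\varepsilon z_2,\;x_3+\varepsilon z_3)}{x_1+\varepsilon z_1}.
\]
Then $\zeta(0)\in[0,\infty)^2\setminus\{0\}$, and $\zeta''(0)$ is a multiple of $\zeta'(0)$. Set $\ell=1/c$ if $q>1$, and $\ell=c$ if $q<1$. By (iv), $\eta(\ell-\kappa_p)\ge0$. By \eqref{eq:triangle} and the sentence following it,
\[
F_T(\varepsilon)=\eta\,\tilde\omega(\varepsilon)\big(\ell-G(\zeta(\varepsilon))\big)+O(|\varepsilon|^n)
\]
with $\tilde\omega$ smooth and positive. As $F_T(0)=F_T'(0)=0$, the point $\zeta(0)$ lies on the curve $\{G=\ell\}$, and $\zeta'(0)$ is tangent to this curve or zero. The second derivative of $G\circ\zeta$ at $0$ is therefore a non-negative multiple of $H(\zeta(0))$. Consequently $F_T(\varepsilon)/\varepsilon^2$ converges to a non-negative multiple of $-\eta H(\zeta(0))$, which is non-negative by Lemma \ref{lem:curv}. Together with \eqref{eq:difference}, this proves \eqref{eq:goal}.
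\hfill\qed

\section{Discussion}\label{sec:disc}

On Borell's scale, elicitability and subadditivity single out the expectiles only when the model is wide enough to admit Pareto tails of index one, or their truncations. For log-concave risks, every exponent $1<p<4$ is admissible at sufficiently high levels. The range $p<2$ bears on the concern of \citet{Cont2010} about sensitivity to outliers, since an observation $x$ enters the estimating equation \eqref{eq:Lp} only through a term of order $|x|^{p-1}$. For instance, the $L^{1.1}$-quantile at level $0.975$ is elicitable, is defined as soon as a moment of order $0.1$ exists, and is subadditive for all $(-10/11)$-concave risks.

The guarantee concerns linear portfolios within the model. Non-linear payoffs and empirical distributions are in general not $s$-concave, and $\rho_{p,\tau}$ is not coherent on $L^\infty$ for $p\ne2$.

Our classification is complete for $s\le-1$ and for $-1/4\le s\le1/2$. For $-1<s<-1/4$, Theorem \ref{thm:main} settles the exponents $p\le-1/s$ and $p\ge4$. For $-1/s<p<4$ with $p\ne2$, it shows only that $\tau\ge\tau_p$ is necessary, and we have not determined the admissible levels in that range.

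\end{document}
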